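# The Cost of Conditional Kernel Quantile Discrepancies: Subquadratic Algorithms and Matching Lower Bounds under the Orthogonal Vectors Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimator of the Conditional Kernel Quantile Discrepancy (CKQD) of order $p$ takes about $n^2$ operations per projection direction. We study how far this cost can be reduced. For compactly supported, piecewise polynomial product smoothing kernels in any fixed covariate dimension, we approximate the estimator to any fixed relative error in randomized time $\tilde O(n+n^{2-2/p})$. Under the Orthogonal Vectors (OV) hypothesis, no smaller exponent holds in all fixed dimensions, so the near-linear range is exactly $p\le2$. If the discrepancy is required at every evaluation point, the optimal exponent in the same sense is $2-1/p$. We also determine the trade-off with the approximation factor. Gaussian smoothing behaves differently. In fixed dimension, with overlapping covariate samples and an inverse-polynomial additive tolerance, near-linear time suffices for every fixed $p$. Finally, under OV, high precision requires essentially quadratic time for every $p\ge1$. This holds in large constant dimension for the compact kernels and in dimension $2^{O(\log^*n)}$ for the Gaussian kernel.

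## 1 Introduction

### 1.1 The Challenge of Computing a Conditional Discrepancy

Anonymous (n.d.) introduced CKQD as a conditional version of the kernel quantile discrepancy of Naslidnyk et al. (2025). Their Algorithm 1 projects the responses onto $L$ directions. At each pooled covariate it forms two Nadaraya–Watson (NW) distributions and integrates the $p$-th power of the difference between their quantile functions. This costs $O(Ln^2\log n)$ operations, and a permutation test pays that cost for every permutation.

Computational efficiency is one of the main arguments offered for CKQD, so we ask whether quadratic time is necessary. We focus on relative error. The statistic is small under the null hypothesis, and a fixed additive tolerance would hide the differences between its permuted values.

### 1.2 Limitations of Existing Techniques

NW *means* can be computed quickly in low dimension, by series expansions for Gaussian kernels (Greengard & Strain, 1991) and by range sums for piecewise polynomial kernels (Bentley, 1980; Langrené & Warin, 2019). For $p=1$, transport cost on the line is an $\ell_1$ norm of a linear function of the weights, so the sketches of Indyk (2006) apply. For $p>1$, the cost also depends on the mass that the two distributions share, and this argument breaks down.

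Existing lower bounds concern other problems. Backurs et al. (2017) treat kernel methods in superlogarithmic dimension, and Rohatgi (2019) treats transport in a space of growing dimension. Closest to our setting, Angrick et al. (2026) compute all partial $p$-Wasserstein distances between two point sets on the line in near-linear time for fixed integer $p$, and give a conditional quadratic lower bound at $p=\infty$. We know of no earlier subquadratic relative-error algorithm for the CKQD estimator with $p>1$, and of no lower bound for it.

### 1.3 From Sorting to Sampling

Each quantile level moves mass across a run of consecutive gaps between sorted responses. We estimate the cost of short runs by importance sampling from an $\ell_1$ proxy, and find long runs by inspecting every $k$-th gap. Balancing these two costs gives our exponents. The lower bounds show that this balance cannot be improved.

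### 1.4 Our Contributions

1. For compact product kernels, subquadratic algorithms for the estimator and for all its local terms (Theorem 1).
2. Matching lower bounds under OV (Theorem 2), and unconditionally for algorithms that use the smoother as a black box (Proposition 1).
3. For Gaussian smoothing with overlap, a near-linear algorithm in fixed dimension for every fixed $p$ (Theorem 3).
4. Quadratic lower bounds at high precision under OV (Theorem 4).

Table 1: Exponent of $n$ in the time per direction. Direct evaluation has exponent 2 in every row. Superlinear lower bounds assume OV. For compact kernels, the exponent is the supremum over fixed dimensions.

| Smoother | Output | Accuracy | Exponent |
|---|---|---|---|
| Compact product | Estimator | Factor $2n^\beta$ | $\max\{1,2-2/p-\beta\}$ |
| Compact product | All local terms | Factor $2n^\beta$ | $\max\{1,2-1/p-\beta\}$ |
| Compact product | Estimator | Factor $1+n^{-3}$ | $2$ |
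| Gaussian, overlap, $d=2^{O(\log^*n)}$ | Estimator | Fixed relative error plus $n^{-C}$ | At most $1$ |
| Gaussian, overlap, $d=2^{O(\log^*n)}$ | Estimator | Additive $n^{-C}$, $C$ large | $2$ |

## 2 Preliminaries: From Smoothing Weights to Transport Costs

### 2.1 Notation

Fix a rational $p\ge1$. Each sample has $n$ observations, $N=2n$, and $X$ is the list of pooled covariates in $\mathbb R^d$. The estimator averages nonnegative terms over directions, so we treat one direction at a time. Its projected responses are part of the input. We rescale and sort them as $0\le z_1\le\dots\le z_N\le1$.

Let $w_i^P(x)$ be proportional to $K(x,x_i)$ on the first sample and zero on the second, with total mass one. Define $w_i^Q(x)$ symmetrically. We assume that the denominators are positive on $X$. With $P_x=\sum_iw_i^P(x)\delta_{z_i}$ and $Q_x=\sum_iw_i^Q(x)\delta_{z_i}$, the estimator of $\mathrm{CKQD}_p^p$ is
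$$T=\frac1N\sum_{x\in X}V(x),\qquad V(x)=W_p^p(P_x,Q_x).$$

**Definition 1.** An *$A$-approximation* of $v\ge0$ is a number in $[v,Av]$. The *global task* is to approximate $T^{1/p}$. The *local task* is to approximate $V(x)^{1/p}$ simultaneously for all $x\in X$. We set $\lambda=2$ for the global task and $\lambda=1$ for the local task.

Algorithms run on a word RAM and succeed with probability at least $2/3$. Inputs are rationals of $O(\log n)$ bits with a common denominator. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

### 2.2 Crossing Sets

Fix $x$ and put
$$\Delta_t=z_{t+1}-z_t,\quad F_t=\sum_{i\le t}w_i^P(x),\quad G_t=\sum_{i\le t}w_i^Q(x),\quad D_t=F_t-G_t.$$
Let $J_t=(\min(F_t,G_t),\max(F_t,G_t)]$. The *crossing set* $I(\alpha)=\{t:\alpha\in J_t\}$ is the interval of gaps between the two $\alpha$-quantiles. Define
$$c(\alpha)=\Big(\sum_{t\in I(\alpha)}\Delta_t\Big)^p,\qquad \underline c(\alpha)=\sum_{t\in I(\alpha)}\Delta_t^p.$$
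Then
$$V(x)=\int_0^1c,\qquad U(x):=\int_0^1\underline c=\sum_t\Delta_t^p|D_t|,\qquad \underline c\le c\le|I|^{p-1}\underline c. \tag{1}$$

### 2.3 Kernels and the Hardness Hypothesis

**Assumption 1 (Compact product kernel).** $K(x,x')=\prod_{j=1}^d\kappa((x_j-x'_j)/\gamma)$. The fixed function $\kappa$ is even, nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero outside $[-1,1]$, with $\kappa(0)=1$. It has finitely many polynomial pieces, with rational coefficients and breakpoints.

The triangular and Epanechnikov product kernels are examples. Both satisfy the Lipschitz condition of the CKQD paper.

**Assumption 2 (Gaussian kernel with overlap).** $K(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$. Every $x\in X$ lies within $B\gamma\sqrt{\log n}$ of a covariate from each sample, for a fixed $B$.

**Hypothesis (OV).** For every $\varepsilon>0$ there is a $c_*$ for which no randomized $O(M^{2-\varepsilon})$-time algorithm solves the following problem. Given lists $\mathcal A,\mathcal B$ of $M$ vectors in $\{0,1\}^{\lceil c_*\log_2M\rceil}$, decide whether $\langle a,b\rangle=0$ for some $a\in\mathcal A$ and $b\in\mathcal B$.

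OV follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

## 3 Compact Kernels: The Optimal Exponent

### 3.1 Intuition: Shared Mass as a Bridge

Moving one unit of mass over $k$ unit gaps costs $k^p$. If both distributions also have a unit of mass at each intermediate site, every unit can move one step, and the cost falls to $k$. The difference of the two distributions is the same in both cases. With a compact kernel, such a bridge can be present at one covariate and absent at another. Approximating $T$ then requires finding rare missing bridges.

### 3.2 Main Algorithmic Guarantee

**Theorem 1.** *Let Assumption 1 hold, with $d$ fixed and any bandwidth. For either task:*

*(a) for $0<\eta<1$, a $(1+\eta)$-approximation can be computed in time $\tilde O(\eta^{-2}(n+n^{2-\lambda/p}))$;*

*(b) for fixed $\beta\ge0$, a $2n^\beta$-approximation can be computed in time $\tilde O(n+n^{2-\lambda/p-\beta})$.*

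*Proof sketch (full proof in Appendix B).* Mark every $k$-th gap. The levels that cross a mark can be integrated in time $\tilde O(n/k)$ per evaluation point. On the other levels, (1) gives $c\le k^{p-1}\underline c$, so $O(k^{p-1})$ importance samples suffice for fixed accuracy. The global task shares these samples among all evaluation points. □

### 3.3 Matching Lower Bounds

**Theorem 2.** *Assume OV. Fix $\kappa$ as in Assumption 1, either task, and $\beta\ge0$ with $2-\lambda/p-\beta>1$. For every $\delta>0$ there is a constant dimension $d$ in which no algorithm computes a $2n^\beta$-approximation in time $O(n^{2-\lambda/p-\beta-\delta})$. This holds even when the two samples have identical covariates and $\gamma$ is their median pairwise distance.*

*Proof sketch (full proof in Appendix C).* Each $a\in\mathcal A$ gives a bridge and each $b\in\mathcal B$ gives an evaluation point. The bridge is missing at that point exactly when $\langle a,b\rangle=0$. For $k$ slightly larger than $n^{\lambda/p+\beta}$, a single missing bridge changes the answer by more than the approximation factor. □

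The algorithm of Theorem 1 uses the smoother only through weighted sums. Among such algorithms, its optimality needs no hypothesis.

**Proposition 1.** *Suppose that the smoothing weights form an arbitrary matrix $(K_{xi})\in\{0,1\}^{N\times N}$ with positive denominators. Suppose it is accessible only through sums $\sum_iq_iK_{xi}$, where the row $x$ and the integers $q_i$, of polylogarithmic bit length, are chosen adaptively. If $\beta\ge0$ and $2-\lambda/p-\beta>1$, a $2n^\beta$-approximation requires $\tilde\Omega(n^{2-\lambda/p-\beta})$ queries.*

The proof, in Appendix C, is a reduction from set disjointness.

**Remark 1 (Role of the directions).** For the linear output kernel on $[0,1]$, the only unit directions are $y\mapsto\pm y$, and both give the same $T$. The lower bounds therefore apply to the complete estimator, however its directions are sampled.

## 4 Gaussian Smoothing and Stability of Transport

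A Gaussian weight cannot vanish between two nearby covariates. This removes the obstruction of Section 3.

**Theorem 3.** *Let Assumption 2 hold, let $1\le d\le\log n$, and fix $C>0$. For $0<\eta<1$, one can compute $\hat T$ with*
$$|\hat T-T|\le\eta T+n^{-C}$$
*in time $\eta^{-2}n(\log n)^{O(d)}$. The implied constant depends on $p$, $B$, $C$ and the constant in the input bit length.*

*Proof sketch (full proof in Appendix D).* On a small cell of covariates, the weights are comparable and have approximately low rank. We show that comparability turns a linear relation among the differences $P_x-Q_x$ into an inequality among their transport costs. A few exact evaluations then give upper bounds on all local costs, which guide importance sampling. □

## 5 The Cost of High Precision

The dependence on $1/\eta$ in these algorithms cannot be made polylogarithmic throughout the dimensions they cover, even for $p=1$.

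**Theorem 4.** *Assume OV, and fix $p\ge1$ and $\delta>0$. Neither of the following can be done in time $O(n^{2-\delta})$:*

*(a) computing a $(1+n^{-3})$-approximation of $T^{1/p}$ under Assumption 1, in a suitable constant dimension;*

*(b) computing $T$ within $n^{-C}$ under Assumption 2, in dimension $2^{O(\log^*n)}$, for a suitable constant $C$.*

*Both statements hold with identical covariate samples and the median bandwidth.*

*Proof sketch (full proof in Appendix E).* We make $T$ a sum of absolute values whose signed sum can be computed quickly. Comparing the two sums reveals whether any term has an unexpected sign. □

## 6 Discussion and Limitations

**Discussion.** NW means can be computed at all evaluation points in time $n^{1+o(1)}$ on the hard instances of Theorems 2 and 4. The difficulty therefore comes from comparing quantile functions. For $p>2$, the shape of the smoothing kernel changes the computational exponent under OV.

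**Limitations.**

- **Dimension.** In Theorems 2 and 4(a), $d$ depends on $\delta$. We do not determine the exponent in each individual dimension.
- **Quantile grids.** The lower bounds concern the full quantile integral in Algorithm 1 of the CKQD paper. Its experiments use seven levels. Under Assumption 1, that variant takes time $\tilde O(n)$ by Lemma 1 below.
- **Scope.** The results are worst-case and asymptotic, and we report no experiments. The time to compute the projections is not included.

## 7 Conclusion and Future Work

For compact product kernels, the optimal exponent over all fixed dimensions for approximating the CKQD estimator is $\max\{1,2-2/p\}$, assuming OV. Gaussian smoothing with overlap avoids the transition at $p=2$, while high precision restores the quadratic cost. Two questions remain open: the optimal dependence on $\eta$, and the complexity of exact evaluation with a scalar covariate.

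## References

S. Angrick, J. Conradi, M. Csikós, N. Hastrich, D. Mittal, A. Nusser, K. Onak, and S. Raghvendra. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875, 2026.

Anonymous. Conditional kernel quantile embeddings: A nonparametric framework for conditional two-sample testing. Manuscript under review, n.d.

A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. *NeurIPS*, 2017.

J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 23(4), 1980.

L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16(4), 2020.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

L. Greengard and J. Strain. The fast Gauss transform. *SIAM Journal on Scientific and Statistical Computing*, 12(1), 1991.

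P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53(3), 2006.

B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4), 1992.

M. Langberg and L. J. Schulman. Universal $\varepsilon$-approximators for integrals. *SODA*, 2010.

N. Langrené and X. Warin. Fast and stable multivariate kernel density estimation by fast sum updating. *Journal of Computational and Graphical Statistics*, 28(3), 2019.

M. Naslidnyk, S. L. Chau, F.-X. Briol, and K. Muandet. Kernel quantile embeddings and associated probability metrics. *ICML*, 2025.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 24(4), 2018.

D. Rohatgi. Conditional hardness of earth mover distance. *APPROX/RANDOM*, 2019.

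R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.

R. Williams. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. *SODA*, 2018.

## A Algorithmic Tools and Complexity

Throughout this appendix, Assumption 1 holds and $d$ is fixed.

**Lemma 1.** *A vector $q$ with entries of $O(\log n)$ bits can be preprocessed in time $\tilde O(n)$ so that $\sum_{i\in E}q_iw_i^P(x)$ and $\sum_{i\in E}q_iw_i^Q(x)$ are available exactly in time $\tilde O(1)$, for any rank interval $E$ and any $x\in X$. In particular, $F_t$, $G_t$, the endpoints of $I(\alpha)$, $c(\alpha)$ and $\underline c(\alpha)$ can be evaluated in time $\tilde O(1)$.*

*Proof.* For fixed $x$, the function $K(x,\cdot)$ is a polynomial of bounded degree on each of $O(1)$ boxes, and zero elsewhere. Treat the rank as an extra coordinate. Each numerator and denominator is then a combination of $O(1)$ orthogonal range sums of monomials in $x_i$, weighted by $q_i$ or by 1. Range trees supply these sums with the stated costs (Bentley, 1980). Binary search gives the quantiles, and prefix sums of $\Delta_t^p$ give $\underline c$. □

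For $Y\subseteq X$, write $U_Y=\sum_{x\in Y}U(x)$, and likewise $V_Y$. We use the following result of Indyk (2006). If a matrix $\Sigma$ has $O(\theta^{-2}\log(1/\zeta))$ rows of independent standard Cauchy entries, then for each fixed $v$ the median of $|(\Sigma v)_j|$ lies in $(1\pm\theta)\|v\|_1$ with probability at least $1-\zeta$. The next lemma combines this with the standard method of sampling by descent in a tree.

**Lemma 2.** *After $\tilde O(n)$ preprocessing, the following holds with probability at least $1-1/N$. Given $Y\subseteq X$, in time $\tilde O(|Y|)$ we obtain $\hat U\in[U_Y/2,2U_Y]$. If $U_Y>0$, we can then draw pairs $(x,t)$, each in time $\tilde O(1)$, with known probabilities*
$$\pi(x,t)\ge\frac{\Delta_t^p|D_t(x)|}{2U_Y}.$$

*Proof.* Build a balanced binary tree on the gaps. Put $H=\lceil\log_2N\rceil+1$ and $\theta=1/(4H)$. There are $O(N^2)$ vectors $(\Delta_t^pD_t(x))_{t\in E}$ with $x\in X$ and $E$ a node. By a union bound, one Cauchy matrix with $O(\log^3N)$ rows estimates all their norms within $1\pm\theta$, with the stated probability.

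For a row $\sigma$, let $q_t=\sum_{u<t}\sigma_u\Delta_u^p$. Summation by parts gives
$$\sum_{t=l}^{r-1}\sigma_t\Delta_t^pD_t=q_rD_{r-1}-q_lD_{l-1}-\sum_{i=l}^{r-1}q_i\big(w_i^P(x)-w_i^Q(x)\big).$$
Lemma 1 therefore computes each norm estimate in time $\tilde O(1)$.

Let $\hat U$ be the sum of the root estimates over $Y$. Choose $x$, and then successive children in the tree, in proportion to the estimated norms. Each of the at most $H$ choices has at least $1-2\theta$ times its ideal probability, and $(1-2\theta)^H\ge1/2$. □

**Rounding.** We may assume $\eta\ge1/n$, since direct evaluation meets our bounds otherwise. Powers are rounded to inverse-polynomial relative accuracy. Cauchy entries are polynomially bounded with high probability, and rounding them by $n^{-C}$ changes a sketch by at most $n^{-C}\|v\|_1$. All subtractions are exact on the rounded values. We suppress these negligible errors.

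## B Proof of Theorem 1 (Subquadratic Approximation)

Take $Y=X$ for the global task and a singleton for the local task. If $U_Y=0$, then $V_Y=0$ by (1), and we return zero. Otherwise, mark the gaps whose indices are multiples of an integer $k$. Call a level *long* if its crossing set contains a mark, and *short* otherwise. This splits $V_Y=V^{\rm lg}+V^{\rm sh}$.

**Step 1: Integrate the long levels.** Crossing sets are intervals. Hence the levels whose first mark is $\tau$ form the set $J_\tau\setminus J_{\tau-k}$, where $J_0=\emptyset$.

Suppose $F_\tau>G_\tau$; the other case is symmetric. On $J_\tau$, the quantile ranks $i$ of $P_x$ and $j$ of $Q_x$ satisfy $i\le\tau<j$, and
$$c(\alpha)=\big((z_\tau-z_i)+(z_j-z_\tau)\big)^p.$$
Nonzero distances between responses are at least $n^{-O(1)}$. By binary search, split the ranks on each side of the gap into $O(\eta^{-1}\log n)$ runs, on each of which the distance to $z_\tau$ is zero or varies by a factor at most $(1+\eta)^{1/p}$.

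The values of $F$ at the ends of the left runs, and of $G$ at the ends of the right runs, cut $J_\tau\setminus J_{\tau-k}$ into $O(\eta^{-1}\log n)$ intervals. On each interval, $c$ varies by a factor at most $1+\eta$. One evaluation per interval gives $\hat V^{\rm lg}\in(1\pm\eta)V^{\rm lg}$, in total time $\tilde O(|Y|n/(k\eta))$.

**Step 2: Sample the short levels.** Draw $(x,t)$ by Lemma 2, then draw $\alpha$ uniformly from $J_t$. Set
$$\xi=\frac{\Delta_t^p|D_t(x)|}{\pi(x,t)}\cdot\frac{c(\alpha)}{\underline c(\alpha)}\,\mathbf 1\{\alpha\text{ is short}\}.$$
Since $|J_t|=|D_t|$, summing over $t$ gives $\mathbb E\xi=V^{\rm sh}$. Short crossing sets have fewer than $k$ elements, so (1) gives $0\le\xi\le2k^{p-1}U_Y$.

For a parameter $\Lambda\ge1$, let $\bar\xi$ be the average of $R=\lceil40k^{p-1}/(\eta^2\Lambda)\rceil$ independent draws. By the inequalities of Chebyshev and Markov, with probability at least $0.9$,
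$$|\bar\xi-V^{\rm sh}|\le\eta\sqrt{\Lambda U_YV^{\rm sh}}\qquad\text{and}\qquad\bar\xi\le20V^{\rm sh}. \tag{2}$$

**Step 3: Combine the estimates.** For (a), take $\Lambda=1$. Since $U_Y\le V_Y$, we have $|\hat V^{\rm lg}+\bar\xi-V_Y|\le2\eta V_Y$. Reducing $\eta$ by a constant factor and rescaling the output gives the required approximation. This also covers (b) for $\beta=0$.

For (b) with $\beta>0$, take $\eta=1/2$ and $\Lambda=(2n^\beta)^p/44$, which exceeds 1 for large $n$. Put $\hat V=\hat V^{\rm lg}+\bar\xi+\hat U$. If $V^{\rm sh}\ge\Lambda U_Y$, then (2) gives $\bar\xi\ge V^{\rm sh}/2$. Otherwise $\hat U\ge V^{\rm sh}/(2\Lambda)$. In both cases
$$V_Y/(2\Lambda)\le\hat V\le22V_Y.$$
Thus $2\Lambda\hat V$ is a $(2n^\beta)^p$-approximation of $V_Y$.

**Step 4: Choose $k$.** Take $k=\lceil n^{\lambda/p+\beta}\rceil$, with $\beta=0$ in (a). Apart from the factors of $\eta$, the costs are as follows. For the global task, $R$ and $n^2/k$ are both $O(1+n^{2-2/p-\beta})$. For each point of the local task, $R$ and $n/k$ are both $O(1+n^{1-1/p-\beta})$. In the local task, taking the median of $O(\log n)$ repetitions makes all answers correct simultaneously. □

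## C Proofs of Theorem 2 and Proposition 1 (Matching Lower Bounds)

Decrease $\delta$ if necessary so that $2-\lambda/p-\beta-\delta\ge1$. Suppose that the stated running time is attainable in every fixed dimension. We solve OV in time $O(M^{2-\delta/2})$ for every $c_*$.

**Step 1: Encode vectors as covariates.** As in the dimension reduction of Williams (2018), we first group the Boolean coordinates. Use $g\ge2$ groups of equal length, padding with zeros. Label the possible patterns in a group by $1,\dots,S$, where $S=O(M^{c_*/g})$. Let $v_j(b)$ be the label of the $j$-th group of $b$.

Set $d=2g$, $\gamma=1$ and $\theta=1/(4S)$, and define
$$x_b=\theta\big(v_1(b),-v_1(b),\dots,v_g(b),-v_g(b)\big).$$
For $0\le v\le S$, let the *selector* $e_{j,v}$ be zero outside its $j$-th pair of coordinates, where it equals
$$\big(1+\theta(v-\tfrac12),\;1-\theta(v+\tfrac12)\big).$$
Its coordinate differences from a pair $(\theta v',-\theta v')$ are $1-\theta/2\pm\theta(v-v')$. One of these exceeds 1 unless $v=v'$. Hence $K(x_b,e_{j,v})=0$ unless $v=v_j(b)$, in which case
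$$K(x_b,e_{j,v})\ge\omega:=c_0\,\kappa(1-\theta/2)^2,\qquad c_0:=\kappa(1/4)^{2g}.$$
The same holds for the origin, with all labels equal to 0. Since $\kappa$ is a nonzero polynomial just to the left of 1, we have $1/\omega=O(S^{C_\kappa})$, where $C_\kappa$ depends only on $\kappa$.

For $a\in\mathcal A$, let $E(a)$ consist of $e_{1,0}$ and all $e_{j,v}$ with $v\ge1$ whose pattern shares a 1 with the $j$-th group of $a$.

**Step 2: Build the samples.** Take $k=\lceil M^{\lambda/p+\beta+\delta/4}\rceil$, so that $2\le k\le M$ for large $M$, and put $m=\lceil M/k\rceil$. Cover $\mathcal A$ by at most $k$ lists of length $m$. We build one instance for each list.

Give each vector $a$ of the list a *block* of $k+1$ response sites with spacing $\Delta=1/(m(k+1))$. The blocks occupy disjoint intervals of $[0,1)$. An *item* is a covariate that appears in both samples, together with a response in each. Insert the following items.

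- For each $a$, an *anchor* with covariate 0. Its response is site 0 of block $a$ in the first sample, and site $k$ in the second.
- For each $a$, each interior site of its block and each $e\in E(a)$, an item with covariate $e$ and that response in both samples.
- For each $b\in\mathcal B$, an item with covariate $x_b$ and response 1 in both samples.

Suppose that this gives $n_0$ items. The points $(0,0,0,0)$, $(1,0,0,0)$ and $(\frac12,\frac12,\frac12,\frac12)$ form a unit equilateral triangle. Place it in the first four coordinates and translate it by 5 along the first axis. Add $3n_0$ items at each vertex, with response 1 in both samples. At least 54% of all pairwise distances now equal 1, so the median bandwidth is $\gamma=1$. The sample size is $n=O(SM)$.

**Step 3: Classify the evaluation points.** Let $u(x)=K(x,0)$ and $\mu_a(x)=\sum_{e\in E(a)}K(x,e)$. We claim that
$$\begin{aligned}&\mu_a(x)=0\text{ and }u(x)\ge c_0&&\text{if }x=x_b\text{ with }\langle a,b\rangle=0,\\&\mu_a(x)\ge\omega\text{ or }u(x)=0&&\text{for every other }x\in X.\end{aligned} \tag{3}$$
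For $x=x_b$, this follows from Step 1. For $x\in\{0,e_{1,0}\}$, the selector $e_{1,0}$ contributes at least $\omega$. Every other covariate has a coordinate above 1, so $u(x)=0$.

Both samples have the same denominator $Z(x)\le n$. If $x$ is the origin or some $x_b$, then $Z(x)\ge c_0M$. Also $Z(e_{1,0})\ge m(k-1)\ge M/2$. Thus $Z(x)=\Omega(M)$ whenever $u(x)>0$.

**Step 4: Bound the transport cost.** Each block has equal mass under $P_x$ and $Q_x$, so the quantile coupling preserves blocks. Before division by $Z(x)$, the two cumulative weights in block $a$ at site $l<k$ are $u+l\mu_a$ and $l\mu_a$. There are three cases.

- If $u=0$, the block costs nothing.
- If $\mu_a=0$, it costs $u(k\Delta)^p$.
- If $\mu_a\ge\omega$, a level can cross gaps $l$ through $r$ only when $u+l\mu_a>r\mu_a$. It therefore crosses at most $2/\omega$ gaps. By (1), the block costs at most $k\Delta^p(2/\omega)^{p-1}$.

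Recall that $mk\le2M$. If the instance has no orthogonal pair, then
$$T\le\max_xV(x)\le C_1\omega^{1-p}\Delta^p,$$
where $C_1$ depends only on $p$, $g$ and $\kappa$. If it has one, then
$$\max_xV(x)\ge\frac{c_0k^p\Delta^p}{n},\qquad T\ge\frac{c_0k^p\Delta^p}{2n^2}.$$

**Step 5: Decide OV.** The two cases differ by a factor $\Omega(k^p\omega^{p-1}n^{-\lambda})$. Its ratio to $(2n^\beta)^p$ is $\Omega(M^{p\delta/4}S^{-C_2})$, with $C_2$ independent of $g$. Choose the constant $g$ so large that this ratio tends to infinity and $S^2=O(M^{\delta/8})$. A $2n^\beta$-approximation then distinguishes the cases.

Run the algorithm $O(\log M)$ times on each instance. The total time, including construction, is
$$\tilde O\big(k(SM)^{2-\lambda/p-\beta-\delta}\big)=\tilde O(S^2M^{2-3\delta/4})=O(M^{2-\delta/2}).$$
This contradicts OV and proves Theorem 2. □

**Proof of Proposition 1.** Take $k=\lceil5n^{\lambda/p+\beta}\rceil$ and $m=\lfloor n/(2k-1)\rfloor$. Alice and Bob hold matrices $A,B\in\{0,1\}^{N\times m}$. Deciding whether they share a 1 requires $\Omega(Nm)$ bits of randomized communication (Kalyanasundaram & Schnitger, 1992).

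Use $m$ blocks as above, and give every anchor weight 1 in every row. At each interior site of block $a$, place two items, with weights $1-A_{xa}$ and $1-B_{xa}$ in row $x$. Pad the samples with items of weight zero.

If the matrices share no 1, then $\mu_a(x)\ge1=u(x)$ and $Z(x)\ge mk$. Each level crosses at most one gap between sites, so $V(x)\le\Delta^p$ for all $x$. Otherwise some $V(x)\ge k^p\Delta^p/n$. For either task, the gap is at least $k^p/(2n^\lambda)>(2n^\beta)^p$.

The players simulate each query by exchanging two partial sums of polylogarithmic length. Hence $\tilde\Omega(Nm)=\tilde\Omega(n^{2-\lambda/p-\beta})$ queries are needed. □

## D Proof of Theorem 3 (Gaussian Smoothing)

The interpolation in the next lemma is related to the comparison of $W_2$ with a negative Sobolev norm in Peyre (2018).

**Lemma 3.** *Let $P_j,Q_j$, $0\le j\le s$, be probability measures on $[0,1]$, and let $\chi\ge1$. Suppose that $P_j\le\chi P_0$ and $Q_j\le\chi Q_0$ for all $j$, and that $P_0-Q_0=\sum_{j=1}^sq_j(P_j-Q_j)$ with $|q_j|\le1$. Then*
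$$W_p^p(P_0,Q_0)\le p^p(2\chi s)^{p-1}\sum_{j=1}^sW_p^p(P_j,Q_j).$$

*Proof.* Put $A=\sum_j(q_j^+P_j+q_j^-Q_j)$, $A'=\sum_j(q_j^+Q_j+q_j^-P_j)$ and $h=\chi s$. Then $A-A'=P_0-Q_0$, and both $A$ and $A'$ are at most $h(P_0+Q_0)$. Adding optimal couplings gives $W_p^p(A,A')\le\sum_jW_p^p(P_j,Q_j)$.

Let $\varrho_t=(1-t)P_0+tQ_0$. For $t\ge1/2$ and $\theta=(1-t)/h$, we have $\theta A\le\varrho_t$ and
$$\varrho_{t+\theta}=(\varrho_t-\theta A)+\theta A'.$$
Leaving the common part in place gives $W_p(\varrho_t,\varrho_{t+\theta})\le\theta^{1/p}W_p(A,A')$.

Starting at $t=1/2$, these steps have lengths $(2h)^{-1}(1-1/h)^i$, and $\varrho_t$ converges to $Q_0$. Since $1-(1-1/h)^{1/p}\ge1/(ph)$, the triangle inequality gives
$$W_p(\varrho_{1/2},Q_0)\le ph(2h)^{-1/p}W_p(A,A').$$
The same bound holds for $P_0$. Add the two bounds and take $p$-th powers. □

**Step 1: Localize the kernel.** Rescale so that $\gamma=1$. Let $\rho$ be an integer of order $C'\sqrt{\log n}$, with $C'$ large. Partition $X$ by a grid whose cells have side of order $1/(\rho d)$ and diameter at most $1/(2\rho)$. In each nonempty cell choose a point $x_0$, and retain the observations with $\|x_i-x_0\|\le\rho$. Each observation is retained by $(\log n)^{O(d)}$ cells, which can be enumerated from its grid position.

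By overlap, the discarded normalized weight at any $x$ in the cell is at most $n^{1+B^2}e^{-(\rho-1)^2}$. Up to a factor that cancels in the normalization, a retained weight equals
$$e^{-\|x_i-x_0\|^2}\,e^{2\langle x-x_0,x_i-x_0\rangle}.$$
The second exponent lies in $[-1,1]$. Round the first factor, and replace the second by its Taylor polynomial of degree $O(\log n)$, both to inverse-polynomial relative accuracy.

On $[0,1]$, changing either measure by $\epsilon$ in total variation changes $W_p^p$ by at most $p\epsilon$. We can therefore ensure that every $V(x)$ changes by at most $n^{-C}/2$. From now on, $P_x$, $Q_x$ and $V$ refer to the modified weights. Within a cell they have two properties.

- The Taylor polynomial takes values in $[1/3,3]$, so $P_y\le81P_x$ and $Q_y\le81Q_x$.
- The difference $P_x-Q_x$ is a fixed linear function of a vector $\phi_x\in\mathbb R^r$, with $r=(\log n)^{O(d)}$. This vector lists the monomials in $x-x_0$ twice, divided by the two denominators.

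After summing the Taylor coefficients in each cell, all vectors $\phi_x$ can be computed in time $n(\log n)^{O(d)}$.

**Step 2: Bound all local costs.** We use uniform sampling of leverage scores, as in Cohen et al. (2015). Set $s=4r$. In each cell, repeat the following round on the set $Y$ of points not yet removed.

Draw $y_1,\dots,y_s$ independently and uniformly from $Y$, and compute each $V(y_j)$ directly. For $x\in Y$, consider the matrix with rows $\phi_x,\phi_{y_1},\dots,\phi_{y_s}$, indexed by $0,\dots,s$. Let $\Pi$ be the orthogonal projection onto its column space. If $\Pi_{00}\le1/2$, remove $x$ and set
$$\overline V(x)=p^p(162s)^{p-1}\sum_jV(y_j).$$
In that case $\phi_x=\sum_jq_j\phi_{y_j}$ with $q_j=\Pi_{0j}/(1-\Pi_{00})$, and $\sum_jq_j^2=\Pi_{00}/(1-\Pi_{00})\le1$. Lemma 3 gives $V(x)\le\overline V(x)$.

The trace of $\Pi$ is at most $r$. For uniform $x\in Y$, the $s+1$ rows are exchangeable, so $x$ survives with probability at most $2r/(s+1)<1/2$. After $t=\lceil\log_2(20N)\rceil$ rounds, all points of all cells have been removed with probability at least $0.95$.

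Conditionally on $Y$, we have $\mathbb E\sum_jV(y_j)=sV_Y/|Y|$. Hence the expected sum of all assigned bounds is at most $HV_X$, where
$$H=ts\,p^p(162s)^{p-1}=(\log n)^{O(d)}.$$
With probability at least $0.9$, every point has a bound and $\overline V_X:=\sum_x\overline V(x)\le20HV_X$.

**Step 3: Sample evaluation points.** We finish by sensitivity sampling (Langberg & Schulman, 2010). If $\overline V_X=0$, return zero. Otherwise draw $x$ in proportion to $\overline V(x)$, and compute $V(x)\overline V_X/\overline V(x)$ directly. This variable has mean $V_X$ and lies in $[0,20HV_X]$. By Chebyshev's inequality, the average of $O(H/\eta^2)$ draws has relative error at most $\eta$ with probability at least $0.9$. Divide it by $N$.

A direct evaluation takes time near-linear in the number of observations retained by the cell. The linear algebra involves rational matrices of size and bit length $(\log n)^{O(d)}$, and can be done exactly. The total time is $\eta^{-2}n(\log n)^{O(d)}$. □

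## E Proof of Theorem 4 (High Precision)

Assume $\delta<1$. Both constructions use blocks with two sites at distance $\Delta=1/(2M)$, and each block item has both responses in its block. Let $D_a(x)$ be the difference of the two distribution functions between the sites of block $a$. Then
$$T=\frac{\Delta^p}{N}\sum_{x,a}|D_a(x)|\le\Delta^p.$$
Let $T_0$ be the same sum without absolute values. The quantity $\Delta\sum_aD_a(x)$ is the mean of $Q_x$ minus the mean of $P_x$. Thus $T_0$ can be computed from NW means.

**Part (a).** Use the covariates and padding of Appendix C, with one block for every $a\in\mathcal A$. The anchor has the right site in the first sample and the left site in the second. Each selector in $E(a)$ appears $\lceil1/\omega\rceil$ times, with the opposite assignment. Then
$$D_a(x)=\frac{\lceil1/\omega\rceil\mu_a(x)-u(x)}{Z(x)}.$$
By (3), $T=T_0$ if there is no orthogonal pair. Otherwise $T-T_0\ge c_0\Delta^p/n^2$. Lemma 1 computes $T_0$ to the necessary accuracy in time $\tilde O(n)$, so a $(1+n^{-3})$-approximation of $T^{1/p}$ decides OV for large $n$.

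Here $n=O(MS/\omega)=O(M^{1+\delta/4})$ when $g$ is large enough. An $O(n^{2-\delta})$ algorithm in every fixed dimension would therefore contradict OV.

**Part (b).** Chen (2020) proved that, under OV, computing $\min_{a\in\mathcal A,b\in\mathcal B}\|a-b\|$ requires time $M^{2-o(1)}$ for sets of $M$ points with $O(\log M)$-bit integer coordinates in dimension $2^{O(\log^*M)}$. We may take the dimension to be at least four. By binary search, it suffices to decide whether some $\|a-b\|^2<R$, for a given half-integer $R$.

Scale the points by an inverse-polynomial factor $\sigma$, and $R$ by $\sigma^2$, so that all norms are at most $1/2$ and $R\le1$. Distinct points of $\mathcal A$ are then at least $\sigma$ apart, and $|\|a-b\|^2-R|\ge\sigma^2/2$. With $\epsilon=\sigma^2/4$, define covariates in one more dimension by
$$x_a^\pm=(a,\|a\|^2)\pm\epsilon(-2a,1),\qquad x_b=(b,\|b\|^2-R).$$

Block $a$ has two items. The item at $x_a^+$ has the left site in the first sample and the right site in the second, and the item at $x_a^-$ has the opposite assignment. The items at $x_b$ have response 1 in both samples. Pad with the unit triangle of Appendix C, now untranslated and with last coordinate 1. The median bandwidth is then 1, and the diameter is $O(1)$.

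For $x=(\zeta,t)$, put $\ell_a(x)=t-2\langle a,\zeta\rangle+\|a\|^2$. Then
$$\|x-x_a^-\|^2-\|x-x_a^+\|^2=4\epsilon\ell_a(x).$$
Hence $D_a(x)=(K(x,x_a^+)-K(x,x_a^-))/Z(x)$ has the sign of $\ell_a(x)$, and its magnitude is $\Omega(\epsilon|\ell_a(x)|/n)$. The signs are as follows.

- At the triangle, $\ell_a\ge t-\|\zeta\|^2\ge0$.
- For $a'\ne a$, we have $\ell_a(x_{a'}^\pm)\ge\sigma^2-2\epsilon>0$.
- At the block's own items, $\ell_a(x_a^+)>0>\ell_a(x_a^-)$.
- Finally, $\ell_a(x_b)=\|a-b\|^2-R$.

Let $T_1$ be $T_0$ with the signs of the known negative terms $D_a(x_a^-)$ reversed. Then $T=T_1$ if there is no close pair, and $T-T_1\ge n^{-O(1)}$ otherwise.

Computing $T_1$ requires only the NW means, the denominators and $O(n)$ kernel values. The expansion in Step 1 of Appendix D gives these to any fixed inverse-polynomial accuracy in time $n(\log n)^{O(d)}=n^{1+o(1)}$. Since $n=O(M)$, computing $T$ within $n^{-C}$ in time $O(n^{2-\delta})$, for $C$ large enough, would contradict Chen's theorem. □
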